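# A Complete Criterion for Causal Aggregation under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of an intervention on an aggregated variable depends on how it is realized on the micro level. Zhu et al. (2024) showed that, for an unconfounded cause-effect pair, the natural micro-realization has an effect that can be read from macro data. We determine exactly when some micro-realization has this property. The result covers every causal DAG with hidden variables, every set of jointly treated aggregates, and every set of pre-treatment macro covariates that the realization may use. The criterion is graphical and can be decided in polynomial time. When it holds, an explicit reweighting of natural realizations works, also in graphs where the natural realization fails. When it does not hold, no rule for reading the effect is valid in all models, even if realizations are chosen with full knowledge of the micro model. State spaces are finite and the macro distribution is positive.

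**Keywords:** Causality, Causal Abstraction, Identifiability

## 1. Introduction

A decision maker who sets a budget or a sales target fixes an aggregate and leaves its composition open. Different compositions have different consequences (Spirtes and Scheines, 2004), and usually only the aggregates are recorded. One would like to implement the decision so that the records predict its effect.

The main theorem of Zhu et al. (2024, Theorem 3.1) shows that this is possible for an unconfounded pair $X\to Y$ with aggregates $\bar X,\bar Y$. If $do(\bar x)$ is realized by drawing $X$ from $P(X\mid\bar x)$, the *natural micro-realization*, then its effect is $P(\bar Y\mid\bar x)$. Three challenges arise beyond that case.

**Challenge 1. Hidden confounding may rule out adjustment.** The theorem extends to back-door adjustment (VanderWeele and Hernán, 2013; Zhu et al., 2024, Theorem 4.1). Without aggregation, many further effects are identifiable, and they are completely characterized (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). That characterization does not say which effects survive aggregation.

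**Challenge 2. The right realization is not known in advance.** Later work on lossy abstraction starts from a prescribed realization (Xia and Bareinboim, 2025; Haghighat and Janzing, 2026). However, macro data can determine the effect of one realization and leave that of another undetermined.

**Challenge 3. A negative answer must exclude every realization.** The usual proof of non-identifiability exhibits two models with the same data and different effects. Here each model has a convex set of effects, and one must show that these sets have no common point.

Our contributions are as follows. 1) We give a necessary and sufficient graphical criterion for the existence of a realization whose effect can be read from macro data, and a polynomial-time algorithm for it (Theorem 3.1). 2) In every positive case we give the realization and the formula, and neither requires knowledge of the micro mechanisms. 3) When all recorded variables are childless aggregates, we show that natural realizations of suitable groups of treatments achieve everything that is achievable. In particular, the unconfoundedness assumed by Zhu et al. is necessary there (Corollary 3.3).

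## 2. Preliminaries: Macro-interventions and readable effects

Let $G$ be a finite DAG on $V=H\sqcup O$. The *micro nodes* $H$ are unrecorded and include any latent confounders. The *macro nodes* $O$ are recorded. A micro node $X$ may have one designated *aggregate* $\bar X\in O$, whose only parent is $X$. The other macro nodes are variables recorded in full. Any node may have children, so $\bar X\to W$ can express that $W$ responds only to the aggregate.

An arrow is a *micro arrow* if its tail is in $H$. Paths may traverse arrows in either direction unless they are called directed. We write $\mathrm{fam}(S)=S\cup\mathrm{pa}(S)$.

**Definition 1 (model).** A *model* assigns to each node $v$ a finite state space and a kernel $p_v(x_v\mid x_{\mathrm{pa}(v)})$. Each aggregate is a function $\bar X=\pi(X)$ of its parent. The joint distribution is $P=\prod_v p_v$, and the *macro distribution* $\bar P=P(O)$ is required to be strictly positive.

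A *query* consists of three sets.

- The *treatments* are $A=A_O\cup A_H$. Here $A_O\subseteq O$, and $A_H$ is the set of micro nodes whose aggregates lie in $A_O$. A node is *late* if it lies in $A$ or is a descendant of $A$, and *early* otherwise.
- The *context* $B$ is a possibly empty set of early macro nodes.
- The *outcome* is a set $Y\subseteq O\setminus A$.

**Definition 2 (micro-realization).** Given a target state $\bar a$ of $A_O$, a *micro-realization* of $do(\bar a)$ is a kernel $\sigma(x_{A_H}\mid x_B)$ supported on micro states whose aggregates agree with $\bar a$. Its *effect* is the distribution of $Y$ under
$$\mathbf 1[x_{A_O}=\bar a]\;\sigma(x_{A_H}\mid x_B)\prod_{v\notin A}p_v(x_v\mid x_{\mathrm{pa}(v)}).\tag{1}$$

**Definition 3 (readable query).** A query is *readable* if there is a map $\Phi$ such that, for every model and every target $\bar a$, some micro-realization has effect $\Phi(\bar P,\bar a)$.

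The realization in Definition 3 may depend on the entire model and may correlate different treatments. The theorem of Zhu et al. says that the unconfounded pair is readable with $\Phi=\bar P(\bar Y\mid\bar x)$. Effects conditional on the context are covered by including $B$ in $Y$. If $A_H=\emptyset$, readability is ordinary identifiability.

## 3. Readability has a graphical criterion

The proofs for this section are in Appendix A.

### 3.1 Sealed clusters

For $Z\subseteq O\setminus A$, let $D=D(Z)$ be the set of nodes with a directed path to $Z$ that avoids $A$. Paths of length zero count, so $Z\subseteq D$.

**Definition 4 (blocks and clusters).** Two nodes of $D$ are *linked* if one is a micro parent of the other, or if they share a micro parent. The connected components of this relation are the *blocks*. A *cluster* is a nonempty union of blocks. For a cluster $R$, put $A_R=A_H\cap\mathrm{pa}(R)$, and let $\bar A_R$ be the set of their aggregates.

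Every micro parent of a node of $R$ lies in $R\cup A_R$. Disjoint clusters have disjoint sets $A_R$.

**Definition 5 (hull, sealed cluster).** The *hull* $\langle R\rangle$ of a set $R$ is the largest $S\supseteq R$ in which every node has, inside $S$, both a directed path to $R$ and a path of micro arrows to $R$. A cluster $R$ is *sealed* if
$$\mathrm{fam}(R)\cap\mathrm{fam}\big(\langle R\rangle\setminus R\big)\subseteq A\cup B.\tag{2}$$

The hull exists because its defining property is preserved by unions. It grows with $R$ and contains the micro parents of its nodes. Condition (2) says that the mechanisms of $R$ and those of the rest of its hull share only variables that the realization sets or sees.

A path is *blind for $R$* if each of its arrows has its head in $\langle R\rangle$ and its tail outside $A\cup B$. The following procedure searches for sealed clusters.

**Algorithm 1.** Start with $Z=Y$.

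1. Compute $D=D(Z)$, replace $Z$ by $D\cap O$, and take the blocks as clusters.
2. If every cluster is sealed, return **yes**. Otherwise choose an unsealed cluster $R$ and a node $u\in(\langle R\rangle\setminus R)\cap(O\cup A)$ that is joined to $R$ by a blind path. Such a node always exists.
3. Proceed according to $u$:
   - If $u\in D$, merge $R$ with the cluster containing $u$ and go to step 2.
   - If $u\notin D$ and $u$ is early, add $u$ to $Z$ and go to step 1.
   - If $u\notin D$ and $u$ is late, return **no**.

### 3.2 The main result

Call $S\subseteq V$ *closed* if it contains the micro parents of its nodes. For closed $S$, define a function of the macro state by
$$Q[S]=\sum_{x_{S\cap H}}\ \prod_{v\in S}p_v .$$
For a cluster $R$, put $S_R=\langle R\rangle\cup\bar A_R$ and $E_R=S_R\setminus R$. Fix any reference macro state. For a state $d$ of $D\cap O$, let $d^R$ be the macro state that agrees with $\bar a$ on $A_O$, with $d$ on $D\cap O\cap\mathrm{fam}(R)$, and with the reference state elsewhere.

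**Theorem 3.1.** *For every graph and query, the following are equivalent.*

*(i) The query is readable.*

*(ii) For some $Z$ with $Y\subseteq Z\subseteq O\setminus A$, the set $D(Z)$ has a partition into sealed clusters.*

*(iii) Algorithm 1 returns **yes**.*

*The algorithm runs in polynomial time, and its answer does not depend on its choices.*

*Given a partition as in (ii), all $Q[S_R]$ and $Q[E_R]$ can be computed from $\bar P$, and the effect*
$$\Phi(\bar P,\bar a)(y)=\sum_{d:\,d_Y=y}\ \prod_R\frac{Q[S_R](d^R)}{Q[E_R](d^R)}\tag{3}$$
*is attained by drawing the groups $A_R$ independently, given $B=b$, from*
$$\sigma_R(a_R\mid b)=\sum_o\omega_R(o\mid b)\,P(a_R\mid O=o).\tag{4}$$
*The probability weights $\omega_R$ are computed from $\bar P$ and $\bar a$ alone. Treatments in no group may be realized arbitrarily.*

Realization (4) samples observed units with weights that depend on their macro records, and copies their micro treatments. The natural micro-realization is the case in which all units with the target macro value receive equal weight.

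The main work is to prove that (i) implies (iii). We construct models in which a readable effect attains the largest possible value of a correlation, which forces the behavior of the realization. The forced behavior lets distant nodes share a secret bit, as if they had a hidden common cause. These bits are then used to force further behavior, following the steps of the algorithm.

**Remark.** The sufficiency proof also applies to arbitrary measurable micro state spaces, with integrals in place of sums. Necessity concerns guarantees over all models of the graph. Further assumptions, such as linearity or independences not implied by the graph, can make more effects readable.

### 3.3 Consequences

A negative answer cannot be repaired by knowing the aggregation maps or by allowing an arbitrarily small error.

**Corollary 3.2.** *Suppose Algorithm 1 returns **no**. Then there are a target, a number $\delta>0$, and finitely many models with identical state spaces, aggregation maps and macro distribution, with the following property. For every distribution $\mu$ of $Y$, in at least one of these models all micro-realizations have effects at total variation distance at least $\delta$ from $\mu$.*

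The criterion simplifies when all causal influence runs through micro states.

**Corollary 3.3 (fully aggregated systems).** *Suppose every macro node is a childless aggregate. For any context, the query is readable if and only if no block $R$ of $D(Y)$ contains an ancestor of a node in $A_R$. In that case the realization $\prod_R P(a_R\mid\bar a_R)$ has effect $\prod_R\bar P(y_R\mid\bar a_R)$.*

For example, take one treatment $X$ and one outcome $\bar W$, where $X$ is an ancestor of $W$. The query is readable exactly when no other node has both a directed path to $X$ and a directed path to $W$ that avoids $X$.

## 4. Example scenarios

In these examples $X,X_1,X_2$ are aggregated treatments, the variables $U,U_1,U_2$ are latent, and all others are recorded. The context is empty.

**The natural realization can fail where another succeeds.** Consider the napkin graph (Pearl and Mackenzie, 2018), with $W\to C\to X\to Y$, $W\leftarrow U_1\to X$ and $W\leftarrow U_2\to Y$. The only block is $\{U_2,Y\}$. Its hull is $\{U_1,X,U_2,Y\}$, so it is sealed. For any fixed $c$, the realization
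$$\sigma(x)\propto\sum_w\bar P(w)\,P(x,\bar x\mid w,c)$$
has effect
$$\frac{\sum_w\bar P(w)\,\bar P(\bar x,y\mid w,c)}{\sum_w\bar P(w)\,\bar P(\bar x\mid w,c)}.$$

In contrast, $\bar P$ does not determine the effect of $P(X\mid\bar x)$. Let $X=(\bar X,\xi)$, let $\bar X,U_1,U_2$ be fair bits, and let $\varepsilon_1,\varepsilon_2$ be Bernoulli$(1/4)$, all independent. Working modulo 2, put $C=W+\varepsilon_1$ and compare the models
$$W=U_1,\quad \xi=U_1+C,\quad Y=\xi+\varepsilon_2$$
and
$$W=U_2,\quad \xi=C,\quad Y=\xi+U_2+\varepsilon_2 .$$
Both give $Y=\varepsilon_1+\varepsilon_2$ and the same positive macro distribution. Under the natural realization, $Y=1$ has probability $3/8$ in the first model and $1/2$ in the second.

**The front door fails with one mediator and works with two.** Let $X\to M\to Y$ and $X\leftarrow U\to Y$. The hull of the block $\{U,Y\}$ contains $X$, and $U\to X$ is blind. The query is therefore not readable, although it is identifiable without aggregation.

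Now replace the mediator by a chain $X\to M_1\to M_2\to Y$. All three blocks are sealed, and the natural realization has effect
$$\sum_{m_1,m_2}\bar P(m_1\mid\bar x)\,\bar P(m_2\mid m_1)\sum_{m_1'}\bar P(m_1')\,\bar P(y\mid m_1',m_2).$$

**Blocks may have to be merged.** Let $X_1\to X_2\to Y$ and $X_1\to M\to Y$. The block $\{Y\}$ is not sealed, because its hull contains its parent $M$. The merged cluster $\{M,Y\}$ is sealed. The resulting realization draws $(X_1,X_2)$ jointly from $P(x_1,x_2\mid\bar x_1,\bar x_2)$.

## 5. Conclusion

Theorem 3.1 determines when a macro-intervention can be implemented so that macro data predict its effect. Whenever this is possible, it suffices to resample observed micro states with weights computed from macro data. We have not treated realizations that observe micro covariates or that react to the outcomes of earlier treatments.

## Appendix A. Proofs

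In Theorem 3.1, any run that returns **yes** exhibits a partition as in (ii). We prove that (ii) implies (i), and that under (i) every run returns **yes**.

### A.1 Section 3.2: Sufficiency

For closed $S$ and $J\subseteq S\cap H$, let $Q[S;x_J]$ denote the sum defining $Q[S]$ with $x_J$ held fixed. We use the two reductions of Lemma 7 in Appendix B. Fix a sealed cluster $R$.

*Computing $Q[S_R]$.* Put $C=R\cup\bar A_R$. Start from $S=V$, for which $Q[V]=\bar P$. Alternately replace $S$ by the ancestors of $C$ within $S$, including $C$, and by the union of the micro-arrow components of $S$ that meet $C$. These are reductions (a) and (b) of Lemma 7. Each retains $\langle C\rangle$, and the process stops exactly at $\langle C\rangle$.

A directed path, or a path of micro arrows, can enter $\bar X\in\bar A_R$ only from $X$, and $X$ has a micro arrow into $R$. Hence $\langle C\rangle\setminus\bar A_R\subseteq\langle R\rangle$, which gives $\langle C\rangle=S_R$. So $\bar P$ determines $Q[S_R]$.

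*Computing $Q[E_R]$.* Since $\mathrm{fam}(\bar A_R)\subseteq A$, condition (2) gives
$$\mathrm{fam}(R)\cap\mathrm{fam}(E_R)\subseteq A\cup B.\tag{5}$$
A node of $R$ with a child in $E_R$ therefore lies in $B$, and so is early and macro. Let $R_0$ be the set of early nodes of $R$. Late nodes have only late children, so reduction (a) takes $S_R$ to $R_0\cup E_R$.

By (5), a micro arrow between $R_0$ and $E_R$ would have its tail in $A_H$ and its head in $R_0$. This is impossible because $R_0$ is early. Reduction (b) thus takes $R_0\cup E_R$ to $E_R$. In particular $E_R$ is closed, and $\bar P$ determines $Q[E_R]$.

*The realization.* Note that $A_R\subseteq E_R$, and define
$$\sigma_R(a_R\mid b)=\frac{Q[E_R;a_R](d^R)}{Q[E_R](d^R)}.$$
By (5), the right side depends on $d$ only through its coordinates in $B\cap D$. The numerator contains the deterministic kernels of $\bar A_R$, so $\sigma_R$ is supported on states that aggregate to the target.

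Apply the same sequence of reductions to $Q[V;a_R](o)=P(a_R\mid o)\bar P(o)$. Each step sums over macro variables or divides by a positive function determined by $\bar P$. Hence $Q[E_R;a_R]$ is a nonnegative combination of the $P(a_R\mid o)$, with coefficients determined by $\bar P$. Evaluating at $d^R$, with the irrelevant coordinates of $d$ fixed, and normalizing gives (4).

*The effect.* In (1), sum out the nodes outside $D\cup A$ and the micro treatments that lie in no $A_R$. No kernel of $D$ and no $\sigma_R$ depends on them. Put $g_R=\sum_{x_{R\cap H}}\prod_{v\in R}p_v$. The sets $(R\cap H)\cup A_R$ are disjoint, so the probability of $d$ is
$$\prod_R\ \sum_{a_R}\sigma_R(a_R\mid b)\,g_R(a_R,d^R).$$
By (5), the only micro variables shared by the kernels of $R$ and those of $E_R$ are $A_R$. Hence $\sum_{a_R}Q[E_R;a_R]\,g_R=Q[S_R]$, and (3) follows. ∎

### A.2 Section 3.2: Necessity

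#### A.2.1 Reports and guaranteed effects

In this proof, aggregates may have arbitrary kernels, and a realization may assign arbitrary states to $A_H$ while $A_O$ is set to its target. Such a model can be converted to one satisfying Definition 1 by replacing each aggregated $X$ by the pair $(X,\bar X)$, with $\pi$ the projection. The conversion preserves the macro distribution and the set of effects.

We regard each node as computing its state from its parents' states and private noise. Early states are the same functions of the noise with and without intervention.

For $Z\subseteq O\setminus A$, a *$Z$-model* is a model with a target and, for each $v\in Z$, a function of the state of $v$ called its *report*. We use the following terms.

- $M\equiv M'$ means that the macro state spaces, macro distributions, targets and report maps agree.
- The *view* consists of the states of $B$ and the reports of the early nodes of $Z$.
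- A *policy* is a randomized choice of the states of $A_H$ given the view. Its *effect* is the resulting joint distribution of all reports.
- $\mathcal G(M)$ is the set of distributions that are effects of some policy in every $M'\equiv M$.
- $Z$ is *good* if $\mathcal G(M)\neq\emptyset$ for every $Z$-model $M$.

These notions are invariant under relabeling the states of a node. If the query is readable, then $Y$ is good: push $\Phi(\bar P,\bar a)$ forward through the report maps.

The product $M\otimes M'$ runs two models with independent noise and pairs their states, targets and reports. We write $K^n$ for the product of $n$ copies of $K$.

We will often restrict a policy to a submodel. Suppose the full view is a function of some information $I$ about the early nodes of the submodel and of the remaining noise. Suppose also that, given $I$, the remaining noise is independent of the submodel's noise. Averaging over the remaining noise then gives a randomized choice that depends only on $I$ and yields the same distribution of the submodel's variables. We call this choice *induced*.

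**Lemma 1.**

*(a) If $\mu\in\mathcal G(M\otimes M')$, then its $M$-marginal lies in $\mathcal G(M)$.*

*(b) Suppose that for every $\delta\in(0,1)$ there is a distribution $\mu_\delta$ such that each $M'\equiv M$ has a policy with effect within $\delta$ of $\mu_\delta$ in total variation. Then $\mathcal G(M)\ne\emptyset$.*

**Proof.** (a) If $M''\equiv M$, then $\mu$ is the effect of a policy in $M''\otimes M'$. Take the policy it induces in $M''$.

(b) The set of effects in each model is compact, being a continuous image of the compact set of policies. A limit point of $\mu_\delta$ as $\delta\to0$ lies in all these sets. ∎

**Lemma 2.** *If $Z$ is good, so is $D(Z)\cap O$.*

**Proof.** By induction it suffices to add one macro node $u\notin Z\cup A$ that has a directed path to some $v\in Z$ with interior in $H\setminus A$.

Let $M$ be a $(Z\cup\{u\})$-model, and form a $Z$-model $M^\delta$ as follows. The interior nodes of the path carry the report of $u$ as an extra coordinate. Node $v$ appends this value to its state and report, after replacing it by a uniform value with probability $\delta$. The macro distribution is positive, and $M'\equiv M$ implies $M'^\delta\equiv M^\delta$.

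Choose $\mu_\delta\in\mathcal G(M^\delta)$. A policy attaining it in $M'^\delta$ induces a policy in $M'$, because $u$ is early whenever $v$ is. The appended value equals the report of $u$ with probability at least $1-\delta$. Apply Lemma 1(b). ∎

From now on $Z=D\cap O$, where $D=D(Z)$. For a cluster $R$ we write $R^\circ=R\cap O$. Sums of bits and bit vectors are taken modulo 2.

#### A.2.2 Keys

**Definition 6 (key).** A *key* for a nonempty set $J\subseteq O\setminus A$ is a $Z$-model $K$ together with bits $z_v$, $v\in J$. Each $z_v$ is a function of the private noise of $v$ and its parents' states, and need not be part of the state of $v$. An *informed* policy may depend on the view and on $z_v$ for the early nodes $v\in J$. We require:

- **(K1)** Without intervention, $(z_v)_{v\in J}$ is uniform subject to $\sum_v z_v=0$, and is independent of the macro state.
- **(K2)** Under every informed policy whose effect lies in $\mathcal G(K)$, we have $\sum_vz_v=0$ almost surely.

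**Lemma 3.**

*(a) If $J$ and $J'$ intersect and have keys, then $J\cup J'$ has a key.*

*(b) For every block $R$, the set $R^\circ$ has a key.*

**Proof.** (a) Take the product of the two keys and add their bits, counting absent bits as zero. The zero-sum vectors on $J$ and on $J'$ span the zero-sum vectors on $J\cup J'$, which gives (K1). An informed policy induces an informed policy in each factor, so Lemma 1(a) gives (K2).

(b) For a micro node $h\in R\cup A_R$, let $O(h)$ be the set of nodes of $R^\circ$ that $h$ reaches by a directed path with interior in $R\cap H$. This set is nonempty by the definitions of $D$ and of blocks. For $v\in R^\circ$ put $O(v)=\{v\}$.

Singletons have the trivial key $z_v=0$. Two distinct nodes of $O(h)$ also have a key. Let $h$ draw a fair bit, relay it along the two paths, and use it as the bit of both nodes. Give every macro node a single state. The two bits agree under every policy, even if $h$ is a treatment.

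By (a), each $O(h)$ has a key. If $v$ and $v'$ are linked, then $O(v)$ and $O(v')$ lie in a common $O(h)$. Repeated use of (a) gives a key for $R^\circ$. ∎

#### A.2.3 Parity layers

Let $R$ be a cluster whose hull $S$ is connected by micro arrows. Every $v\in S\setminus R^\circ$ has a directed path to $R^\circ$ inside $S$. Let $s(v)$ be the next node on a shortest such path.

Given *inputs* $\iota_v\in\mathbb F_2^n$ for $v\in S$, the *parity layer* is defined as follows.

- Every arrow $w\to v$ with $v\in S$ has a *pad* in $\mathbb F_2^n$, generated by $w$ and stored in its state.
- The pads are independent and uniform, except that the pads of each node $w\notin S$ are conditioned to sum to zero. Such a node is macro, and its state space is this zero-sum subspace. The pads are independent of the inputs.
- Each $v\in S$ also stores
$$c_v=\iota_v+\sum(\text{pads on arrows into or out of }v)+\sum_{w:\,s(w)=v}c_w.\tag{6}$$
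- There are no other state coordinates, and the target is zero. Each $v\in R^\circ$ reports $c_v$, and all other reports are constant.

Put $T=\sum_{v\in R^\circ}c_v$.

**Lemma 4.** *Without intervention and given the inputs, the macro state of the layer is uniform subject to $T=\sum_v\iota_v$.*

**Proof.** Let $y_v$ be the sum of the first two terms in (6). A pad with both ends in $S$ occurs twice in $\sum_vy_v$, and the pads of a node outside $S$ sum to zero. Hence $\sum_vy_v=\sum_v\iota_v$.

Fix all pads except those on a spanning tree of micro arrows of $S$. In particular, this fixes all pads stored at macro nodes. The tree pads make $(y_v)$ uniform subject to the stated sum. The map $y\mapsto c$ is a triangular bijection, and $T=\sum_vy_v$. So $(c_v)$ is uniform subject to $T=\sum_v\iota_v$, and projecting to the macro nodes proves the claim. ∎

For $e\in\mathbb F_2^3$, write $\mathrm{par}(e)=e_1+e_2+e_3$ and define the positive distribution
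$$\nu(e)=\frac18\Big(1+\frac14\sum_{i=1}^3(-1)^{e_i}\Big).$$
Its Fourier coefficient $\hat\nu(\alpha)=\mathbb E(-1)^{\alpha\cdot e}$ equals $1$ at $\alpha=0$, equals $1/4$ when $\alpha$ has weight one, and vanishes otherwise. For independent $e,e'\sim\nu$ it follows that
$$\mathbb E\big[(-1)^{e_i}\mid\mathrm{par}(e)\big]=\tfrac14,\tag{7}$$
$$\mathrm{par}(e)\text{ is uniform and independent of }e+e'.\tag{8}$$
Indeed, (7) holds because $\hat\nu$ vanishes at weights two and three. Statement (8) holds because $\hat\nu(\alpha)\,\hat\nu(\alpha+(1,1,1))=0$ for every $\alpha$.

#### A.2.4 Forcing the realization

In Lemmas 5 and 6, $R$ is a cluster whose hull $S$ is connected by micro arrows, and $K$ is a key for $R^\circ$. Further, $u\in S\setminus R$ is joined by a blind path to a late node $r\in R^\circ$.

Let $L$ be the parity layer with $n=3$, independent private inputs $e\sim\nu$ at $u$ and $e'\sim\nu$ at $r$, and zero inputs elsewhere. Its macro distribution is positive by Lemma 4.

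**Lemma 5.** *Consider a policy in $L$ that may also depend on $\mathrm{par}(e)$. If its effect is the $L$-marginal of some $\mu\in\mathcal G(K^3\otimes L)$, then $T=e+e'$ almost surely.*

**Proof.** We first show that $T$ has distribution $\nu*\nu$ under $\mu$. Extend $K^3$ by macro coordinates imitating those of $L$. For $v\in R^\circ$, put
$$c_v=(z_v^1,z_v^2,z_v^3)+\mathbf 1[v=r]\,\tau,$$
where $z^j$ is the bit vector of copy $j$ and $\tau\sim\nu*\nu$ is private to $r$. Draw all other macro coordinates of $L$ independently and uniformly from their state spaces.

By (K1) and Lemma 4, the extended model is equivalent to $K^3\otimes L$, so it has a policy with effect $\mu$. This policy induces an informed policy in each copy of $K$, with effect in $\mathcal G(K)$ by Lemma 1(a). Then (K2) gives $T=\tau$ almost surely. In particular,
$$\mathbb E_\mu(-1)^{T_i}=\tfrac1{16},\qquad i=1,2,3.\tag{9}$$

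Now return to $L$ and change variables by adding $e$ to every pad on the blind path. A path node outside $S$ is the tail of both its path arrows, so its zero-sum constraint is preserved. The new pads therefore have the original distribution and are independent of $(e,e')$. No changed pad is stored in $A\cup B$.

Write the equations (6) for $v\notin A$ in terms of the new pads. At an interior node of the path, the two copies of $e$ cancel. At $u$, the added $e$ cancels the input. Thus $e$ and $e'$ occur only in $c_r$, as the summand $e+e'$.

No node reads $c_r$, and $c_r$ is not in the view because $r$ is late. Hence, under the policy,
$$T=e+e'+\lambda,$$
where $\lambda$ is a function of the new pads, $\mathrm{par}(e)$ and the policy's own randomness. By (7),
$$\mathbb E(-1)^{T_i}=\tfrac1{16}\,\mathbb E(-1)^{\lambda_i}.$$
Comparison with (9) gives $\lambda=0$ almost surely. ∎

**Lemma 6.**

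*(a) If $u$ is late and $u\notin D$, then $Z$ is not good.*

*(b) If $u\in O\setminus A$, then $R^\circ\cup\{u\}$ has a key in which the bit of $u$ depends only on its private noise.*

*(c) If $u$ is an early macro node outside $D$ and $Z$ is good, then $Z\cup\{u\}$ is good.*

**Proof of (a).** Suppose $Z$ is good, and take $\mu\in\mathcal G(K^3\otimes L)$. By Lemma 1(a), its $L$-marginal is the effect of an ordinary policy in $L$. Under that policy, Lemma 5 gives $e=T+e'$.

Since $u$ is late, $e$ does not influence the view. Since $u\notin D$, it does not otherwise enter the equations of $D$ under intervention. Hence $T+e'$ is independent of $e$. This is impossible because $e$ is not constant.

**Proof of (b).** Let $K'=K\otimes K^3\otimes L$, and let $z$ be the bit vector of the first factor. Define
$$z'_u=\mathrm{par}(e),\qquad z'_v=z_v+\mathrm{par}(c_v)+\mathbf 1[v=r]\,\mathrm{par}(e')\quad(v\in R^\circ).$$
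With or without intervention,
$$z'_u+\sum_{v\in R^\circ}z'_v=\sum_{v\in R^\circ}z_v+\mathrm{par}(T+e+e').\tag{10}$$

Without intervention, Lemma 4 and (8) show that $z'_u$ is uniform and independent of the macro state. Given the macro state and all the noise of $L$, property (K1) of the first factor makes $(z'_v)_{v\in R^\circ}$ uniform with sum $z'_u$. This proves (K1).

Now take an informed policy with effect in $\mathcal G(K')$. It induces an informed policy in the first factor. It also induces a policy in $L$ that depends only on the view and $\mathrm{par}(e)$. This is because the early values $c_v$, $v\in R^\circ$, are reported and $r$ is late. By Lemma 1(a), property (K2) of $K$, and Lemma 5, both terms on the right of (10) vanish. This proves (K2).

**Proof of (c).** Let $M$ be a $(Z\cup\{u\})$-model, and encode the report of $u$ as $m\in\mathbb F_2^n$. Form a $Z$-model $M^\delta$ by dropping that report and adding a parity layer with input $m$ at $u$, input $\eta$ at $r$, and zero inputs elsewhere. Here $\eta$ is private noise that is zero with probability $1-\delta$ and uniform otherwise. By Lemma 4, the macro distribution is positive.

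Let $K'$ be the key from (b), and choose $\mu\in\mathcal G(M^\delta\otimes K'^{\,2n})$. Let $\mu_\delta$ be the distribution under $\mu$ of the $M$-reports on $Z$ together with $T$, decoded as a report of $u$. Non-codewords are decoded arbitrarily.

Fix any $M'\equiv M$. Build a $Z$-model $M^*$ from $M'$ and $2n$ copies of $K'$, with bits $z^{j,k}_v$ for $j\le n$ and $k\in\{1,2\}$. Node $u$ first computes $m$. It then draws its private noises for the copies conditionally on
$$z_u^{j,1}+z_u^{j,2}=m_j\qquad(j\le n).$$
For $v\in R^\circ$, append the reported coordinate
$$c_v=\big(z_v^{j,1}+z_v^{j,2}\big)_{j\le n}+\mathbf 1[v=r]\,\eta .$$
Draw the other macro coordinates of the layer independently and uniformly.

The conditioning involves only key bits. By (K1), the macro states of the copies keep their product distribution and are independent of $M'$ and of the bits. Given all these macro states and those of $M'$, the vector $(c_v)_{v\in R^\circ}$ is uniform with sum $m+\eta$. Thus $M^*\equiv M^\delta\otimes K'^{\,2n}$, and some policy in $M^*$ has effect $\mu$.

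Consider a single copy $(j,k)$. Its noise has the unconditioned distribution, and is independent of all other noise given $z_u^{j,k}$. Since $u$ is early, the policy induces an informed policy in this copy. Lemma 1(a) and (K2) give $\sum_{v\in R^\circ}z_v^{j,k}=z_u^{j,k}$ almost surely. Consequently $T=m+\eta$.

Finally, the remaining noise depends on the noise of $M'$ only through $m$, which belongs to the view of $M'$. So the policy induces a policy in $M'$, and its effect is within $\delta$ of $\mu_\delta$. Lemma 1(b) completes the proof. ∎

#### A.2.5 Analysis of the algorithm

*Step 2 is well defined.* If $R$ is not sealed, a node violating (2) gives a blind path of length one or two from $R$ to some $u\in\langle R\rangle\setminus R$. If $u\in H\setminus A$, then $u$ has a child in the hull. This child is outside $R$, since micro parents of $R$ lie in $R\cup A_R$, and the arrow to it is blind. Moving to that child and repeating, we reach a node of $O\cup A$.

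*Running time.* Each return to step 1 enlarges $Z$, and each merge reduces the number of clusters. There are therefore $O(|V|^2)$ rounds. Hulls are computed by the alternating reductions of Section A.1, and blind paths by graph search.

*Invariants.* We claim that every current cluster $R$ has three properties.

1. Its hull is connected by micro arrows.
2. The set $R^\circ$ has a key.
3. Either $R$ is a block of early nodes, or every node of $R$ has a blind path to a late node of $R^\circ$.

A block of early nodes has all its ancestors in $D$. Hence it equals its hull and is sealed. It is also connected by blind paths.

For an arbitrary block, property 1 holds because $R\cup A_R$ is connected by micro arrows, and property 2 is Lemma 3(b). For property 3, suppose the block contains a late node. From any node, follow links until the first late node is reached. Any shared parent used on the way is early and so lies in $R$. These links therefore give a blind path. Micro arrows within $R$ then lead to a late macro node.

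Now suppose step 2 selects $R$ and $u$. Since $R$ is not sealed, the second alternative of property 3 holds. Thus $u$ has a blind path to a late node of $R^\circ$, and Lemma 6 applies.

If $R$ is merged with the cluster $R'$ containing $u$, the new hull contains $\langle R\rangle$ and $\langle R'\rangle$, which share $u$. This gives property 1. Lemmas 6(b) and 3(a) give property 2. Blind paths remain blind when the hull grows, and if $R'$ is a block of early nodes, its nodes have blind paths to $u$. This gives property 3.

*Conclusion.* Suppose the query is readable, so that $Z=Y$ is good. By Lemmas 2 and 6(c), the set $Z$ stays good throughout the run. By Lemma 6(a), the algorithm cannot return **no**. This proves Theorem 3.1. ∎

### A.3 Section 3.3

**Proof of Corollary 3.2.** The query is not readable. Hence, for some $\bar P$ and $\bar a$, the sets of effects of the models with macro distribution $\bar P$ have empty intersection. These sets are compact, so finitely many of them, say $C_1,\dots,C_k$, already have empty intersection. The function $\mu\mapsto\max_i\mathrm{dist}(\mu,C_i)$ is continuous and positive on the probability simplex. Take $\delta$ to be its minimum.

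Splitting a micro state into copies that its children treat identically changes neither $\bar P$ nor the set of effects. By such splitting, all $k$ models can be given the same micro state spaces and aggregation maps. ∎

**Proof of Corollary 3.3.** All arrows are micro arrows. Thus $\langle R\rangle$ consists of $R$ and its ancestors, and $\langle R\rangle\setminus R$ contains no macro node. The node $u$ in step 2 must then be a treatment. So the query is readable exactly when all blocks of $D(Y)$ are sealed.

A node violating (2) is a micro node of $R$ with a child in $\langle R\rangle\setminus R$. A directed path from that child back to $R$ passes through $A_R$. Conversely, a directed path from $R$ to $A_R$ leaves $R$ at a node violating (2). This proves the criterion.

If $R$ is sealed, then $S_R$ and $E_R$ each contain all their ancestors. Hence $Q[S_R]=\bar P(y_R,\bar a_R)$ and $Q[E_R;a_R]=P(a_R,\bar a_R)$. Substituting into Section A.1 gives the stated realization and effect. ∎

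## Appendix B. An auxiliary lemma

The following reductions are due to Tian and Pearl (2002). We include the proof because we also need them with some micro variables held fixed.

**Lemma 7.** *Let $S$ be closed and $S'\subseteq S$. Suppose that either*

*(a) no node of $S'$ has a parent in $S\setminus S'$, or*

*(b) no micro arrow joins $S'$ and $S\setminus S'$.*

*Then $S'$ is closed, and $Q[S']$ is positive and determined by $Q[S]$. For $J\subseteq S'\cap H$,*
$$Q[S';x_J]=\sum_{x_{(S\setminus S')\cap O}}Q[S;x_J]\ \text{ in case (a)},\qquad Q[S';x_J]=\frac{Q[S;x_J]}{Q[S\setminus S']}\ \text{ in case (b)}.$$

**Proof.** Closedness is immediate. Since $\bar P>0$, each macro state extends to a state at which all kernels are positive, which gives positivity.

In case (a), sum out $S\setminus S'$ in reverse topological order. In case (b), the two parts share no micro variable, so the sum factorizes. To recover the factors from $Q[S]$, fix a topological order. The initial segments $S_{\le v}$ and $S_{<v}$ satisfy (a), and for $v\in S'$ we have
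$$\frac{Q[S_{\le v}]}{Q[S_{<v}]}=\frac{Q[S'_{\le v}]}{Q[S'_{<v}]}.$$
The product over $v\in S'$ is $Q[S']$. The same argument applies to $S\setminus S'$. ∎

## Appendix C. Further discussion of related work

VanderWeele and Hernán (2013) interpret covariate-adjusted contrasts for a treatment with multiple versions by drawing the version from its observational distribution. Zhu et al. (2024) develop micro-realizations for aggregated causal models, and their Theorem 4.1 gives a sufficient counterfactual independence condition for adjustment. Theorem 3.1 above concerns guarantees that follow from the graph. For those it is necessary as well as sufficient, and it is not restricted to adjustment formulas.

Xia and Bareinboim (2025) define projected abstractions and give graphical criteria for identifying high-level queries. Their translation of a high-level intervention conditions on parents and on confounded exogenous variables. Haghighat and Janzing (2026) realize joint interventions by a product of single-node natural realizations. Here the realization is an unknown of the problem, and it can observe only the specified macro context.

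Tsao et al. (2026) are closest in spirit. For a linear instrumental-variable model, they characterize the component interventions whose effect equals the usual estimand. We make no parametric assumption and allow both the graph and the estimand to be arbitrary.

Several tools come from earlier work. The hull is a version of the reachable closure used with nested Markov models (see Richardson et al., 2023). The parity layer adapts the parity counterexamples of Shpitser and Pearl (2006), and Kivva et al. (2022) emphasize the need for positivity in such constructions. Pads and additive secret sharing are standard cryptographic devices. Certifying hidden behavior from observed correlations is familiar from self-testing (Mayers and Yao, 1998). To our knowledge, the sealing criterion and the use of keys to exclude all micro-realizations are new.
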